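# How Many Partial Reduces Make an All-Reduce?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partial reduce replaces the models of $P$ out of $N$ workers by their equal-weight mean. We study how many such operations are needed to reproduce an All-Reduce when the groups may be chosen in advance. Let $h$ be the least integer with $N\mid P^h$. For $N\ge 3P/2$, we prove that an exact decomposition exists if and only if $h$ is finite, and that the shortest one has length $\frac NP\log_PN+h\pm O(N/P)$. The threshold $3/2$ cannot be lowered. In particular, $P$ need not divide $N$, which refutes the published characterization of finite-time clique gossiping. For every $N>P$, we also reach spectral-norm error $\varepsilon$ with $\frac NP\log_PN+O(N/P+\log_P(1/\varepsilon))$ operations. This is optimal up to an absolute constant whenever $\varepsilon\le N^{-1/2}$ and no exact decomposition exists. Independent, identically distributed groups need $\Omega(\frac NP\log(1/\varepsilon))$ operations when $N\ge2P$.

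**CCS CONCEPTS:** • Theory of computation → Distributed algorithms.

**KEYWORDS:** Partial reduce, All-Reduce, Finite-time consensus, Lower bounds

## 1 INTRODUCTION

Data-parallel training repeatedly averages the models of $N$ workers. All-Reduce does this in one global operation. Miao et al. [6] break that operation into *partial reduces*, each among $P$ workers. Their convergence bound contains a network error governed by a spectral parameter $\rho$ of the random groups, and this term disappears when $P=N$. For $P<N$, their assumptions force $\rho\ge1-\frac{P-1}{N-1}$ (Section 2.2), so one operation appears to achieve little in a large cluster.

This limit concerns random groups. The primitive itself behaves differently in three cases.

**Case 1: (Sizes that do not divide)** Take $N=9$ and $P=6$. Average $\{1,\dots,6\}$ and then $\{4,\dots,9\}$. Three workers now hold some $x$ and six hold some $y$, so the global mean is $(x+2y)/3$. Average two copies of $x$ with four of $y$. Then average the remaining $x,y,y$ with three finished workers. These four operations form an exact All-Reduce, although the known characterization [5] says that none exists.

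**Case 2: (Sizes that divide)** If $P\mid N$ and $N\mid P^h$, a butterfly gives an exact All-Reduce in $h$ rounds of $N/P$ operations. We show that this count can exceed the optimum by a factor approaching $\log_2P$.

**Case 3: (Incompatible sizes)** If a prime divides $N$ but not $P$, exactness is impossible. Nevertheless, after an initial phase, each further base-$P$ digit of accuracy costs only $O(1)$ operations on average, however large $N$ is.

We therefore ask: *how far can the averaging guarantee of partial reduce be improved by choosing the groups, with the group size and the equal weights left unchanged?*

Our contributions are as follows.

- We decide, for all $N\ge3P/2$, whether an **exact decomposition** exists, and show that this threshold is sharp.
- In that range we find the **optimal length** up to $O(N/P)$, and exactly if $N\le2P$.
- For $N\ge 3P/2$ and $\varepsilon\le N^{-1/2}$, we determine the cost of error $\varepsilon$ up to an absolute constant.
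- When no exact decomposition exists, we show that the **best contraction per operation** is $P^{-\Theta(1)}$, with constants independent of $N$.

The lower bounds apply to every sequence of groups, including those formed by the controller of [6]. The constructions prescribe their groups and may have to wait for stragglers. We count operations in exact arithmetic and make no claim about wall-clock time.

## 2 PRELIMINARIES

### 2.1 Schedules

Throughout, $N>P\ge2$, and all implied constants are absolute. For a nonempty set $S\subseteq[N]$, let $W_S$ replace the coordinates in $S$ by their mean and fix the others. This matrix is a doubly stochastic orthogonal projection. Constant partial reduce [6] applies $W_S$ with $|S|=P$, and All-Reduce applies $J=W_{[N]}$.

A *schedule* of length $T$ is a sequence of $P$-element groups $S_1,\dots,S_T$. Its matrix is $W=W_{S_T}\cdots W_{S_1}$, and its *error* is the spectral norm $\|W-J\|$. Errors are submultiplicative, because $W'W-J=(W'-J)(W-J)$. Let $T_\varepsilon(N,P)$ be the least length of a schedule with error at most $\varepsilon$, or $\infty$ if there is none. Put

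$$h=\min\{k:N\mid P^k\},\qquad \Lambda=\frac NP\log_PN .$$

Thus $h\ge2$, and $h$ is finite exactly when every prime factor of $N$ divides $P$.

Running an exact schedule after each simultaneous local gradient step reproduces All-Reduce SGD iterate for iterate. In this sense $T_0$ is the cost of removing the network error altogether.

### 2.2 Random Groups

In [6], $\rho$ bounds the nontrivial eigenvalues of $\mathbb E[W_S]$. Every $W_S$ has trace $N-P+1$, so

$$\rho\ge\lambda_2(\mathbb E[W_S])\ge\frac{N-P}{N-1}.$$

For i.i.d. groups, Jensen's inequality gives $\mathbb E\|W-J\|\ge\lambda_2(\mathbb E[W_S])^T$. Hence, if $N\ge2P$, expected error $\varepsilon$ requires

$$T\ge\frac N{2P}\ln\frac1\varepsilon \tag{1}$$

for every distribution of groups.

### 2.3 Finite-Time Averaging

**Existing studies.** For $P=2$, Shi et al. [8] prove that exact averaging is possible precisely when $N$ is a power of two, with optimal length $\frac N2\log_2N$. Krapivsky and Plakhov [3] obtain the same conclusions.

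The closest work is that of Liu, Li, Anderson and Shi [5], who treat our model under the name *clique gossiping*. Their Theorem 3 states that exact averaging is possible if and only if $P\mid N$ and the two numbers have the same prime factors. The criterion reappears in [4]. Its sufficiency is correct, but Case 1 disproves its necessity. They also assert that their schedule is fastest. Its length is the butterfly count $hN/P$ (we quote this formula from memory, and no proof below depends on it).

For uniformly random groups, Caputo et al. [1] identify $\Lambda$ as the total-variation mixing scale. Their second-moment formula gives spectral error $\varepsilon$ after $O(\frac NP\log(N/\varepsilon))$ operations. Coviello Gonzalez and Chrobak [2] characterize which individual dyadic inputs can be equalized by pairwise averaging. Our schedules must work for all inputs at once.

**Borrowed ideas.** Takezawa et al. [9] average exactly for any $N$ by using tuned weights. They average blocks, exchange just enough to give a block the global mean, and average again. We follow this pattern, but have no weight to tune. The digit-by-digit dilution in Lemma 4 is the idea behind the Min-Mix algorithm of Thies et al. [10]. The entropy argument for Theorem 1(a) follows [1, 7], and the basic denominator obstruction appears in [5, 8].

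## 3 LIMITS OF PARTIAL REDUCE

### 3.1 Main Results

**Theorem 1 (Lower bounds).** *Consider a schedule of length $T$ and error $\delta$.*

(a) *$T\ge\frac NP\log_P\frac1{1/N+\delta^2}$.*

(b) *If $\delta=0$, then $h$ is finite and $T\ge h+2\lceil N/P\rceil-2$.*

(c) *If $\delta>0$, then $\delta\ge P^{-T}$.*

(d) *If $P$ has a prime factor larger than $N-P$, then $\delta>0$.*

**Theorem 2 (Exact decomposition).** *Let $p_0$ be the least prime factor of $N$, and assume $N\ge(1+1/p_0)P$. This holds in particular if $N\ge3P/2$. Then $T_0$ is finite if and only if $h$ is finite. In that case*

$$|T_0(N,P)-\Lambda-h|=O(N/P),$$

*and $T_0(N,P)=h+2$ if also $N\le2P$.*

*The threshold is sharp for every prime $p$. If $1<\alpha<1+1/p$, there are infinitely many pairs with $N$ a power of $p$, $p\mid P$, $N>\alpha P$ and $T_0=\infty$.*

**Theorem 3 (Approximate decomposition).** *For all $N>P\ge2$ and $0<\varepsilon<1$,*

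$$T_\varepsilon(N,P)\le\Lambda+O\Big(\frac NP+\log_P\frac1\varepsilon\Big).$$

Theorem 1 is proved in Section 3.2, and the other two in Section 4. Together they give the following picture.

**Corollary.** *(i) If $N\ge3P/2$ and $0<\varepsilon\le N^{-1/2}$, then*

$$T_\varepsilon(N,P)=\Theta\big(\Lambda+\min\{h,\log_P(1/\varepsilon)\}\big).$$

*(ii) Suppose $N>P$ and $T_0=\infty$. Then $T_\varepsilon=\Theta(\Lambda+\log_P(1/\varepsilon))$ for $0<\varepsilon\le N^{-1/2}$. Moreover, the infimum $\rho_*$ of $\|W-J\|^{1/T}$ over all nonempty schedules satisfies $P^{-1}\le\rho_*\le P^{-c}$ for an absolute constant $c>0$.*

*Proof.* For $\varepsilon\le N^{-1/2}$, Theorem 1(a) gives $T_\varepsilon\ge\frac NP\log_P(N/2)\ge\Lambda/3$. Parts (b) and (c) give the lower bounds involving $h$ and $\log_P(1/\varepsilon)$. Theorems 2 and 3 give the upper bounds, since $N/P\le\Lambda$. The bounds on $\rho_*$ follow from Theorem 1(c) and from Theorem 3 as $\varepsilon\to0$. ∎

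### 3.2 Proof of Theorem 1

**(a)** Each row of the running product is a probability vector. Consider the sum of their entropies, in base $P$, which starts at zero. The mean of $P$ distributions has entropy at most their average entropy plus one. Each operation therefore raises the sum by at most $P$. A row $w$ of $W$ satisfies $\|w\|_2^2\le1/N+\delta^2$, and its entropy is at least $-\log_P\|w\|_2^2$. Summing over the $N$ rows proves (a).

**(b)** Let $u=\lceil N/P\rceil-1$, so that $uP<N$. Some worker $j$ belongs to none of the first $u$ groups, and some worker $i$ belongs to none of the last $u$. Deleting all these groups leaves $W_{ij}$ unchanged. Hence $P^{\max\{T-2u,0\}}W_{ij}$ is an integer. If $W_{ij}=1/N$, this forces $T-2u\ge h$.

**(c)** The matrix $(W^\top W)^j$ belongs to a schedule of length $2jT$, and its error is exactly $\delta^{2j}>0$. Every entry of $(W^\top W)^j-J$ is an integer multiple of $1/(NP^{2jT})$. Thus $\delta^{2j}\ge1/(NP^{2jT})$. Take $2j$-th roots and let $j\to\infty$.

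**(d)** Let $q>N-P$ be a prime factor of $P$. Run the schedule on the indicator vector of its first group. We claim that, after each operation, the current group holds a value $c\ne0$ whose $q$-adic valuation is smaller than that of every other entry. This is true after the first operation, and repeating a group changes nothing.

A different group contains $P-j$ copies of $c$, where $1\le j\le N-P<q$. Since $q\nmid P-j$, the sum over this group has the same valuation as $c$. Division by $P$ lowers the valuation strictly, which proves the claim. The vector therefore never becomes constant. ∎

## 4 IMPLEMENTING THE SCHEDULES

Our constructions have three stages. We first reduce the cluster to two distinct models. We then solve a single scalar equation with a short run of operations. Finally we run the transpose of the first stage, which is now cheap because few distinct models remain.

### 4.1 Components

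The *state* is the product $W$ of the operations so far, and worker $i$ holds row $i$. It is known in advance and does not depend on the data. A set of workers is *constant* if they hold the same row. A set has *type $(r,f)$* if it can be partitioned into at most $r$ constant sets and at most $f$ other workers, called *loose*. Initially $[N]$ has type $(0,N)$.

**Packet covers.** Suppose $g\ge P$ workers are divided into packets of size $d$, where $d\mid P$. Cover them by $\lceil g/P\rceil$ groups, each consisting of $P/d$ consecutive packets. The groups are disjoint, except that the last may overlap its predecessor. If all packets have the same mean, this *packet cover* makes the whole set constant.

In particular, $d$ constant blocks of equal size, containing at least $P$ workers in total, can be merged by using their transversals as packets. Iterating with $d=P$ gives the butterfly, which averages $P^i$ workers in $iP^{i-1}$ operations.

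Call $M$ *regular* if $M=mP$ and every prime factor of $m$ divides $P$.

**Lemma 1 (Block average).** *Let $X$ be a set of regular size $M$ and type $(r,f)$. The effect of $W_X$ on the current state can be obtained with*

$$\frac fP\log_PM+O\big((r+1)M/P\big)$$

*operations inside $X$. In particular, type $(O(1),O(P))$ costs $O(M/P)$.*

*Proof.* We may assume that exactly $f$ workers are loose. Write $f=\sum_ia_iP^i$ in base $P$, and divide these workers into batches of sizes $f_i=a_iP^i$. For $i\ge1$, run a butterfly on each of the $a_i$ blocks of size $P^i$ in batch $i$. This costs at most $\frac fP\log_PM$ in total.

Next, suppose $uP$ workers form at most $P$ constant sets, and put $t=\lceil u/2\rceil$. They contain at least $(uP-P(t-1))/t\ge P$ disjoint constant sets of size $t$. Merge $P$ of these with $t$ operations. The remaining $\lfloor u/2\rfloor P$ workers still form at most $P$ constant sets, so we can repeat. With $f_i/P$ operations, this divides batch $i\ge1$ into constant sets of sizes at most $f_i,f_i/2,f_i/4,\dots$.

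Call these sets, the given constant sets, and batch $0$ the *pieces*. Since $f_i<P^{i+1}$ and $f\le M$, we have $\sum_i\sqrt{f_i}=O(\sqrt M)$. The sizes $n_\nu$ of the pieces therefore satisfy

$$\sum_\nu\sqrt{n_\nu}=O\big((r+1)\sqrt M\big). \tag{2}$$

Order $X$ so that each piece is an interval. Choose $P=b_1\mid b_2\mid\dots\mid b_s=M$ with prime successive ratios, all of which divide $P$. At level $j$, divide $X$ into consecutive blocks of length $b_j$ and make each block constant. At level $1$ this takes one operation per block. At a later level it takes $b_j/P$ operations per block, by merging the constant sub-blocks. Skip every block that lies inside a constant piece.

A piece of size $n_\nu$ has at most $\min\{n_\nu,2b_j\}\le\sqrt{2n_\nu b_j}$ workers in blocks that are not skipped. This includes batch $0$, which has fewer than $P$ workers. By (2), all levels together cost at most

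$$\frac1P\sum_j\sqrt{2b_j}\sum_\nu\sqrt{n_\nu}=O\big((r+1)M/P\big).$$

At the end $X$ is constant and its sum is unchanged. The last assertion follows from $\log_PM\le M/P$. ∎

Call a regular $M<N$ *admissible* if one of the following holds:

- **(A)** $N\le2M$.
- **(B)** $N>2M$, and there are a divisor $d$ of $P$ and an integer $t\le M$ with $N-M\le dt\le N-M+t$.

Write $E_Y=W_YW_{Y^c}$.

**Lemma 2 (Split and finish).** *Let $Y$ be a set of admissible size $M$.*

(i) *From a state of type $(r,f)$, both $Y$ and $Y^c$ can be made constant with $\frac fP\log_PN+O((rM+N)/P)$ operations.*

(ii) *From a state $W$ of type $(O(1),O(P))$, we can reach, with $O(N/P)$ operations, a state of type $(O(N/M),0)$ whose error is at most $\|E_YW-J\|$.*

*If $M=P$ and $N\le2P$, two operations suffice in each part.*

*Proof.* We construct a product $\Pi$ of averaging projections that makes $Y$ and $Y^c$ constant for every input. Then $\Pi=E_Y\Pi$. Transposing gives

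$$\Pi^\top W-J=\Pi^\top(E_YW-J),$$

so $\Pi^\top$ achieves the error required in (ii). We use $\Pi$ for (i) and $\Pi^\top$ for (ii), implementing averages over $M$ workers by Lemma 1.

In case (A), take $\Pi=W_YW_{Y'}$, where $Y'\supseteq Y^c$ has size $M$. A loose worker ceases to be loose after its first average, so Lemma 1 gives both cost bounds. After $\Pi^\top$, the sets $Y'$ and $Y'^c$ are constant. If $M=P$, each average is a single operation.

In case (B), choose $X\supseteq Y^c$ of size $dt$, and arrange it in an array with $d$ lines and $t$ columns. Choose a pad $Z\subseteq X^c$ of size $M-t\lfloor M/t\rfloor$. This is possible because that size is at most $M-t\le N-dt$.

Cover $X$ by bundles $X_1,\dots,X_s$, each consisting of $\lfloor M/t\rfloor$ consecutive lines. They are disjoint, except that the last may overlap its predecessor. Each has size between $M/2$ and $M<|X|$, so $s=O(N/M)$. Let $K$ be the matrix of a packet cover whose packets are the columns, and set

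$$\Pi=W_Y\,K\,W_{X_s\cup Z}\cdots W_{X_1\cup Z}.$$

The padded bundle averages make every line constant. The columns then have equal means, so $K$ makes $X\supseteq Y^c$ constant. Finally $W_Y$ makes $Y$ constant. The arrangement of the array is still at our disposal.

*Cost of (i).* Arrange the array so that, read along the lines, each given constant set meets $X$ in an interval. After the first average, the previously averaged part of each padded bundle is one constant set. The numbers of constant sets entering the $s$ averages therefore sum to $O(r+s)$. At most $r+2$ constant sets enter the final average over $Y$. Each loose worker is counted as loose at most once, and $K$ costs $O(N/P)$. Lemma 1 gives the bound.

*Cost of (ii).* The first factor, $W_Y$, costs $O(M/P)$ and preserves type $(O(1),O(P))$. Arrange the array so that, read along the columns, each constant set and the set of loose workers meet $X$ in intervals. The groups of $K$ are intervals in this order, so all but $O(1)$ of them lie inside a constant set. Declare the members of the exceptional groups, and of the two possibly overlapping groups, loose. All other groups change nothing, so the type after $K^\top$ is still $(O(1),O(P))$.

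Each padded bundle also has this type when it is averaged. The total cost is therefore $O(sM/P+N/P)=O(N/P)$. The final state consists of $O(s)$ constant sets, because $X^c\setminus Z\subseteq Y$ is constant. ∎

Once only two constant sets remain, the problem is scalar.

**Lemma 3 (One equation).** *Suppose $U$ and $U^c$ are constant in the state $W$, with $|U|=A\le N/2$. Let a further schedule $G$ map $\mathbf 1_U$ to $x$. For a set $S$ of size $A$, put $\Delta=\sum_{i\in S}x_i-A^2/N$. Then*

$$\|E_SGW-J\|\le\frac{2|\Delta|}A\,\|W-J\|.$$

*Workers with equal entries in $x$ hold equal rows of $GW$.*

*Proof.* Since $W$ is doubly stochastic, $W-J=(\mathbf 1_U-\frac AN\mathbf 1)z^\top$ for some vector $z$. Hence $GW-J=(x-\frac AN\mathbf 1)z^\top$, which gives the last assertion. Moreover,

$$E_S\Big(x-\frac AN\mathbf 1\Big)=\frac{\Delta N}{A(N-A)}\Big(\mathbf 1_S-\frac AN\mathbf 1\Big).$$

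The centered indicators of $S$ and $U$ have equal norms, and $N/(N-A)\le2$. ∎

We may thus start from $A$ ones and $B=N-A$ zeros. The task is to create a set of $A$ workers whose values sum to $A^2/N$, exactly or approximately.

### 4.2 Exact Schedules: Proof of Theorem 2

Necessity of $h<\infty$ is Theorem 1(b). Assume from now on that $h<\infty$.

#### 4.2.1 Choosing the split

Let $n(M)$ be the reduced denominator of $M^2/N$. Let $p(M)$ be the least prime factor of $n(M)$, or $p_0$ if $n(M)=1$. In either case $p(M)$ divides both $N$ and $P$. Start with $M=P$ and apply the rule

$$\text{while }N>(p(M)+1)M,\quad\text{replace }M\text{ by }p(M)M.$$

Write $M=mP$, $n=n(M)$ and $p=p(M)$ for the final values. Then $M$ is regular and $M<N\le(p+1)M$. It is admissible: if $N>2M$, take $d=p$ and $t=(N-M)/p$.

Apply Lemma 2(i) at cost $\Lambda+O(N/P)$, and put $A=\min\{M,N-M\}$. Since $A^2/N\equiv M^2/N\pmod1$, the target $A^2/N$ has denominator $n$. If $n=1$, a suitable choice of ones and zeros already gives a set $S$ with $\Delta=0$, and we go to Section 4.2.4.

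Suppose $n>1$. Every update divides $n(\cdot)$ by a positive power of the prime used. Hence

$$n\mid n(P),\qquad mn\le n(P),$$

and every prime used is at most $p$. An update using the prime $p'$ leaves $N>(1+1/p')M$. If there was no update, the hypothesis gives $N\ge(1+1/p_0)M$. In both cases $(1+1/p)M\le N\le(1+p)M$. Consequently

$$\frac1{p+1}\le\frac AN\le\frac12,\qquad A\ge\frac Pp,\qquad B\ge P. \tag{3}$$

Put $d=\gcd(n,P)$, so that $d\ge p$. For a prime $q\mid n(P)$, the exponents of $q$ satisfy $v_q(N)=v_q(n(P))+2v_q(P)$. Thus $d^2n(P)\mid N$, and so $d^2mn\le N$. This gives

$$\lambda:=\frac P{dn}\ge\frac{dM}N\ge\frac d{p+1}. \tag{4}$$

#### 4.2.2 Creating two values at distance $1/n$

Let $k$ be least with $n\mid P^k$. Since $n\mid n(P)\mid P^{h-2}$, we have $k\le h-2$. Define

$$d_{k+1-i}=\frac{\gcd(n,P^i)}{\gcd(n,P^{i-1})},\qquad 1\le i\le k.$$

Comparing prime exponents shows that

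$$n=d_1\cdots d_k,\qquad p\le d_1,\qquad d_1\mid d_2\mid\dots\mid d_k=d\mid P.$$

Set $c_0=1$ and $c_1=0$. Operation $i$, for $1\le i\le k$, averages $P/d_i$ copies of $c_{i-1}$ with $P-P/d_i$ copies of $c_i$. It produces $P$ copies of

$$c_{i+1}=c_i+\frac{c_{i-1}-c_i}{d_i}.$$

By (3), we can start with $P/d_1$ ones and $P$ zeros. Operation $i$ leaves $P/d_i\ge P/d_{i+1}$ copies of $c_i$, which is enough for the next operation. At most $2P$ workers are touched, so the resulting state has type $(2,2P)$.

All values now lie in $[0,1]\cap\frac1n\mathbb Z$, and $|c_{k+1}-c_k|=1/n$. Let $V$ consist of $P/d$ workers holding $c_k$ and $P$ workers holding $c_{k+1}$. Let $R=V^c$. We claim that

$$|v-c_{k+1}|\le\lambda+1/n\qquad\text{for all }v\in[0,1]. \tag{5}$$

If $d>p$, then $\lambda\ge1$ by (4), and (5) is immediate. If $d=p$, every $d_i$ equals $p$, and the recurrence preserves $c_i+pc_{i+1}=1$. Then $1/(p+1)$ lies between $c_k$ and $c_{k+1}$. The left side of (5) is therefore at most $p/(p+1)+1/n$, and (4) applies again.

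#### 4.2.3 Hitting the target

Let $\mathcal F$ be the family of sets $F\subseteq R$ with

$$P/d\le A-|F|\le P.$$

Complete such an $F$ to an $A$-element set using workers of $V$. The number of copies of $c_k$ chosen can be any integer from $0$ to $P/d$. The resulting sums form a run of consecutive multiples of $1/n$, spanning an interval of length $\lambda$.

Adding a worker of value $v$ to $F$, while staying in $\mathcal F$, translates this run by $v-c_{k+1}$. By (5), no multiple of $1/n$ is missed between the two runs.

The family $\mathcal F$ is connected under adding or removing one worker. Indeed, its permitted sizes are the intersection of $\{0,\dots,|R|\}$ with an integer interval of at least two elements. Either two consecutive sizes are permitted, or $\mathcal F$ has at most one member. The union $\Sigma$ of all the runs therefore consists of consecutive multiples of $1/n$.

It remains to show that $\Sigma$ brackets the target. Put $s^*=A|V|/N$. Since $|V|=P(1+1/d)$ and $d\ge p$, (3) gives $P/d\le s^*\le P$. Round $s^*$ randomly to a neighboring integer $s$ with mean $s^*$. Choose $s$ workers uniformly from $V$ and $A-s$ workers uniformly from $R$. This is possible because $A-s^*=A|R|/N$ lies in $[0,|R|]$.

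Every outcome has its sum in $\Sigma$. Every worker is chosen with probability $A/N$, and the values sum to $A$, so the expected sum is $A^2/N$. This number is a multiple of $1/n$ between the extremes of $\Sigma$, and hence belongs to $\Sigma$. We obtain a set $S$ with $\Delta=0$.

#### 4.2.4 Counting and sharpness

One of $S,S^c$ has size $M$. Use it as $Y$ in Lemma 2(ii). By Lemma 3, the final error is zero, so

$$T_0\le\Lambda+h+O(N/P).$$

Theorem 1 gives $T_0\ge\max\{\Lambda,h\}$. If $N\le P^2$, then $\Lambda\le2N/P$. Otherwise $h\le\log_2N\le2\sqrt N\le2N/P$. Thus $T_0\ge\Lambda+h-2N/P$.

If $N\le2P$, the rule stops at $M=P$. The construction then uses at most $2+(h-2)+2$ operations, which matches Theorem 1(b).

Finally, fix a prime $p$ and $1<\alpha<1+1/p$. For every sufficiently large power $N$ of $p$, the prime number theorem provides a prime $q$ with

$$\frac N{p+1}<q<\frac N{\alpha p}.$$

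For $P=pq$ we have $N>\alpha P$ and $N-P<q$. Theorem 1(d) gives $T_0=\infty$. ∎

### 4.3 Approximate Schedules: Proof of Theorem 3

#### 4.3.1 Writing digits

We approximate the target one base-$P$ digit at a time. This leaves many distinct intermediate values, which would be expensive to average. To remove them cheaply, we run a mirrored computation whose waste cancels that of the first.

**Lemma 4 (Mirrored dilution).** *Let $N\ge48P$, $\max\{P,N/(P+1)\}\le A\le N/2$, and*

$$k=\Big\lfloor \frac N{12P}\Big\rfloor-1\ge \frac N{24P}.$$

*From $A$ ones and $B=N-A$ zeros, $O(k)$ operations produce a state of type $(4,P+2)$ and an $A$-element set $S$ with $|\Delta|\le P^{-k}$.*

*Proof.* Put $i=\lfloor PA/N\rfloor+1$ and $\beta=i/P$. Then

$$A/N<\beta\le1,\qquad i\le3PA/N.$$

Run $k+1$ operations, each on $i$ ones and $P-i$ zeros. They create $(k+1)P$ copies of $\beta$ and use at most $A/4$ ones. Write the target as

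$$\tau=A^2/N=a+\beta(b+\theta),\qquad a=\lfloor\tau\rfloor,\quad b\in\{0,\dots,P-1\},\quad0\le\theta<1.$$

Let $g_k,g_{k-1},\dots,g_1$ be the first $k$ base-$P$ digits of $\theta$, starting with the most significant. Define $w_0=0$ and $w_j=(w_{j-1}+g_j)/P$, so that $|w_k-\theta|\le P^{-k}$. For $j=1,\dots,k$, run two operations:

1. Average one copy of $\beta w_{j-1}$ with $g_j$ copies of $\beta$ and $P-1-g_j$ zeros. The result is $\beta w_j$.
2. Average one copy of $\beta(1-w_{j-1})$ with $P-1-g_j$ copies of $\beta$ and $g_j$ zeros. The result is $\beta(1-w_j)$.

Keep one output of each operation. The other outputs form $k(P-1)$ pairs in total, each with sum $\beta$. Average these pairs $\lfloor P/2\rfloor$ at a time, adding one zero to each group if $P$ is odd. This takes at most $2k$ operations, all producing the same value, and leaves fewer than $P$ workers over. The state now has type $(4,P+2)$.

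We have used at most $kP$ copies of $\beta$ and at most $3(k+1)P\le N/4\le B/2$ zeros. Form $S$ from $a$ ones, $b$ copies of $\beta$, one copy of $\beta w_k$, and $A-a-b-1$ zeros. The last number is nonnegative because $(a+b)\beta\le\tau<A\beta$. It is at most $A-\tau=AB/N\le B/2$. Also $a\le A/2$ and $b<P$, so all the required workers are available. Finally $|\Delta|=\beta|w_k-\theta|\le P^{-k}$. ∎

#### 4.3.2 Assembling the schedule

Three ranges cover all pairs $(N,P)$.

**Range I: $N\ge48P$, and either $P\mid N$ or $N>P(P+1)$.** Take $M=P^j$, where $j\ge1$ is least with $N\le(P+1)P^j$. If $j\ge2$, minimality gives $N-M>\max\{M/P,\,N/(P+1)\}$. If $j=1$, then $M=P\le N/2$. In both cases $A=\min\{M,N-M\}$ satisfies the hypothesis of Lemma 4.

The size $M$ is also admissible. If $N>2M$, take $d=P$ and $t=\lceil(N-M)/P\rceil\le M$. When $j=1$ we have $P\mid N$, so $Pt=N-M$. When $j\ge2$ we have $t\ge P$, so $Pt\le N-M+t$.

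Split the initial state by Lemma 2(i), at cost $\Lambda+O(N/P)$. Then repeat the following phase:

1. Apply Lemma 4.
2. Apply Lemma 2(ii) to whichever of $S,S^c$ has size $M$.
3. Split again by Lemma 2(i), now with $r=O(N/M)$ and $f=0$.

A phase costs $O(N/P)=O(k)$. By Lemma 3 and $A\ge2$, it multiplies the error by at most $P^{-k}$. Thus $\lceil\log_P(1/\varepsilon)/k\rceil$ phases suffice, which gives the required bound.

**Range II: $96P\le N\le P(P+1)$.** Put $M=P\lceil N/(2P)\rceil$. Then $M\ge48P$, and $A=N-M$ lies in $[N/3,N/2]$. Suppose first that exact averages over $M$ workers are available. Two of them, as in case (A) of Lemma 2, produce constant sets of sizes $A$ and $M$. Apply Lemma 4, then average $S^c$, and then average an $M$-element superset of $S$. By Lemma 3 and the argument for Lemma 2(ii), the error is at most $P^{-k}$.

Now replace each of these four averages by a Range I schedule on $M$ workers with error $P^{-k}$. Each costs $O(N/P)$, since $\log_PM\le3$. All factors have norm at most one, so the total error is at most $5P^{-k}$. This is at most $P^{-k/2}$ because $k\ge7$. Repeating this schedule of length $O(k)$ gives the bound.

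**Range III: $N<96P$.** Let $G$ be the matrix of a schedule of at most $96$ groups that cover all workers. It has at most $96$ distinct rows. Hence $G-J$ has rank at most $96$ and norm at most one, so $\|G-J\|_F^2\le96$.

Let $Q$ be a uniformly random permutation matrix. For zero-sum vectors $u,v$, we have $\mathbb E(u^\top Qv)^2=\|u\|^2\|v\|^2/(N-1)$. Therefore

$$\mathbb E\|(G-J)Q(G-J)\|_F^2\le\frac{96^2}{N-1}.$$

For some $Q$, the schedule $(Q^\top GQ)G$ thus has error at most $96/\sqrt P$. This is at most $P^{-1/4}$ when $P\ge96^4$.

Only finitely many pairs remain. For each of them, a schedule containing every group has error below one, because a product of orthogonal projections preserves the norm only of their common fixed vectors. A power of that schedule has error at most $P^{-1/4}$.

Throughout Range III, then, $O(1)$ operations give error $P^{-1/4}$. Repetition completes the proof. ∎

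## 5 COMPARISON AND EXAMPLES

Table 1 compares the constructions with the two baselines.

**Table 1: Number of partial reduces, with $\Lambda=\frac NP\log_PN$.**

| Groups | Restrictions | Error | Length |
|---|---|---|---|
| Any i.i.d. law, by (1) | $N\ge2P$ | $\varepsilon$ in expectation | at least $\frac N{2P}\ln\frac1\varepsilon$ |
| Butterfly [5] | $P\mid N$, $h<\infty$ | $0$ | $hN/P$ |
| **Theorem 2** | $N\ge3P/2$, $h<\infty$ | $0$ | $\Lambda+h\pm O(N/P)$, optimal |
| **Theorem 3** | $N>P$ | $\varepsilon>0$ | at most $\Lambda+O(\frac NP+\log_P\frac1\varepsilon)$ |

### 5.1 Comparison with the Butterfly

For $(N,P)=(24,6)$, the butterfly uses twelve operations, but ten suffice. Four disjoint groups produce six copies each of $a,b,c,d$. Average three copies of $a$ with three of $b$ to obtain $u$. Obtain $v$ from $c$ and $d$ in the same way. Three groups of the form $(a,b,c,d,u,v)$ and one of the form $(u,u,u,v,v,v)$ finish the All-Reduce.

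More generally, let $P=2q$ for an odd prime $q$, and let $N=2^jq$. Then $h=j$. By Theorem 2, the ratio of the butterfly's length to the optimum tends to $\log_2P$ as $j\to\infty$.

### 5.2 A Pair Near the Threshold

For $(N,P)=(16,10)$, Theorem 2 gives $T_0=6$. Two operations reduce the problem to six ones and ten zeros. Two more give one $1$, five copies of $\frac12$, and ten copies of $\frac14$. Three halves and three quarters sum to $\frac94=A^2/N$. Average the other ten workers. Then average these six together with four finished workers.

In contrast, $(N,P)=(32,22)$ has $h=5$ but admits no exact schedule, because $11>N-P$.

## 6 CONCLUSIONS

We determined when All-Reduce decomposes into equal-weight partial reduces for all $N\ge3P/2$, and found the optimal length up to $O(N/P)$. For pairs with no exact decomposition, the best contraction per operation is $P^{-\Theta(1)}$, whereas i.i.d. groups cannot have $\rho$ below $1-\frac{P-1}{N-1}$. The dependence of that parameter on the cluster size comes from the way the groups are drawn, and choosing them in advance removes it.

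We have not classified all pairs with $P<N<(1+1/p_0)P$, or found the best exponent in the bound on $\rho_*$. Our results also leave open the best tradeoff between operations and parallel rounds, and they do not cover the staleness-dependent weights of [6].
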